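# Optimal rates for multiscale functional graphs built on estimated Karhunen–Loève scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a sparse concentration matrix of Karhunen–Loève scores can be estimated when the eigenfunctions are unknown. For the sparse group graphical lasso of Pircalabelu and Claeskens (2022), we bound the squared Frobenius error by the sum of a sparsity term and an explicit function of the eigenvalues. No eigengap is assumed. With standardized weights and a spectral constraint, the bound also covers vanishing eigenvalues and far more functions than subjects. A lower bound shows that both terms are necessary. For $n$ subjects, $M$ functions, $L$ scores per function, $s$ nonzero entries and polynomially decaying eigenvalues, the minimax rate is
$$n^{-1}s\log(eM^2L^2/s)+ML\min(1,L^2/n)$$
over a wide range of $s$, whatever the exponent of decay. We also remove a factor $M$ from the available rate for the linear manifold.

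*Keywords:* Functional graphical model, Estimated scores, Group penalty, Minimax rate, Eigengap

## 1 Introduction

In an fMRI study each region of the brain yields one curve per subject, and the regions can be drawn at several levels of coarseness. Pircalabelu and Claeskens (2022), henceforth PC, summarize each of the $M$ curves at a given scale by $L$ Karhunen–Loève (KL) scores. They estimate the concentration matrix of the $p=ML$ scores by a sparse group graphical lasso, called fGGL, and use it to fit the linear manifold model of Chiou and Müller (2014). Their main result, Proposition 1, gives a squared Frobenius error of order
$$(p+s)\log p/n, \tag{1}$$
maximized over the scales, where $s$ counts the nonzero entries.

The proof follows Rothman et al. (2008). It needs (1) to be small, which excludes $M>n$, and it needs the retained eigenvalues to stay away from zero. It also uses a concentration bound for the true scores, although the procedure runs on estimated ones.

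Other work does account for the estimation of the scores. When the eigenvalues decay like $l^{-\alpha}$ with gaps of order $l^{-\alpha-1}$, Qiao et al. (2019) bound the entrywise error of the score covariance matrix by a multiple of $L^{\alpha+1}\sqrt{\log p/n}$. Guo and Qiao (2023) obtain this order for the standardized entries. Inserting their bound in the argument of Rothman et al. gives
$$L^{2\alpha+2}(p+s)\log p/n. \tag{2}$$
For a single curve, sharper results on eigenfunctions are due to Wahl (2019), Jirak and Wahl (2023) and Yan and Yao (2026), and lower bounds to Wahl (2022). These do not address a sparse matrix linking many curves. Waghmare et al. (2023) estimate a precision operator, a target that does not depend on the KL basis.

We show that the cost of estimating the scores is added to the sparsity term, whereas in (2) it multiplies that term. We also identify this cost. Under a regularity condition on the spectrum, the minimax rate is
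$$\frac{s\log(ep^2/s)}{n}+\sum_{j=1}^M\sum_{l=1}^L\min\Big\{1,\frac1{n\delta_{jl}^2}\Big\}, \tag{3}$$
where $\delta_{jl}$ is the $l$th relative eigengap of the $j$th curve. For fixed $L$ and separated eigenvalues, (3) sharpens (1). Under polynomial decay, it replaces (2) by at most $\{s\log(ep^2/s)+pL^2\}/n$. When the gaps are small, it shows that no estimator attains (1). To our knowledge, neither the additive upper bound nor the matching lower bound was known.

Section 2 introduces the model and Section 3 the estimator. Section 4 states the results and Section 5 discusses their scope. All proofs are in the Supplementary Materials that follow the references.

## 2 Score graphs and linear manifolds

The criterion of PC is a sum over scales, and each summand involves the matrix of one scale only. We therefore fix a scale and suppress its index.

We observe $n$ independent copies $(X_{1i},\dots,X_{Mi})$ of jointly Gaussian random elements of $L^2(\mathcal T)$, with KL expansions
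$$U_j=\mu_j+\sum_{m\ge1}\xi_{jm}\phi_{jm},\qquad \operatorname{var}(\xi_{jm})=\lambda_{jm},\qquad \lambda_{j1}\ge\lambda_{j2}\ge\cdots.$$
We assume $L<n$ and $\lambda_{jL}>0$. If eigenvalues are tied, the choice of eigenfunctions is part of the parameter. Nodes are pairs $a=(j,l)$ with $l\le L$. The retained scores have covariance matrix $\Sigma_0$, and we write
$$\Theta_0=\Sigma_0^{-1},\qquad \Lambda=\operatorname{diag}(\lambda_a),\qquad R=\Lambda^{-1/2}\Sigma_0\Lambda^{-1/2}.$$

Let $\hat\phi_{jl}$ be the eigenfunctions of the sample covariance of the $j$th curve, with the usual sign convention $\langle\hat\phi_{jl},\phi_{jl}\rangle\ge0$. The estimated scores are $\hat\xi_{jli}=\langle X_{ji}-\bar X_j,\hat\phi_{jl}\rangle$, and $S=n^{-1}\sum_i\hat\xi_i\hat\xi_i^\top$. We use the loss
$$\mathcal L(\hat\Theta)=\|\Lambda^{1/2}(\hat\Theta-\Theta_0)\Lambda^{1/2}\|_F^2 .$$
Under the eigenvalue condition of PC it is equivalent to $\|\hat\Theta-\Theta_0\|_F^2$.

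For the manifold, let $\psi_j(t)$ be a vector of known basis functions for curve $j$. The coefficients of the manifold are eigenvectors of the matrix $A$ with blocks
$$A_{jk}=\sum_{l,m\le L}(\Sigma_0)_{jl,km}\int_{\mathcal T}\psi_j(t)\psi_k(t)^\top\phi_{jl}(t)\phi_{km}(t)\,dt.$$
Its estimator $\hat A$ uses $\hat\Theta^{-1}$ and $\hat\phi_{jl}$ in place of $\Sigma_0$ and $\phi_{jl}$.

## 3 Obtaining the estimator

Let $M^1$ be the number of regions at the coarsest scale. Let $\mathcal G_h$ contain the off-diagonal positions whose two nodes both come from the coarse region $h$. These sets are disjoint. For positive weights $w_a$, put $\Theta^w=(w_aw_b\theta_{ab})$ and define $\hat\Theta$ as the minimizer of
$$\operatorname{tr}(S\Theta)-\log\det\Theta+\rho_1\sum_{a\ne b}|\theta^w_{ab}|+\rho_2\sum_{h=1}^{M^1}\Big\{\sum_{(a,b)\in\mathcal G_h}(\theta^w_{ab})^2\Big\}^{1/2} \tag{4}$$
subject to $B^{-1}I\preceq\Theta^w\preceq BI$. For $B=\infty$ the constraint means $\Theta\succ0$.

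The choice $w_a=1$, $B=\infty$ is exactly fGGL. The choice $w_a=S_{aa}^{1/2}$ works with sample correlations, as Rothman et al. (2008) also do. Spectral constraints were used for the graphical lasso by Loh and Wainwright (2017). In the algorithm of PC, applied to $\Theta^w$, a finite $B$ only requires clipping the eigenvalues computed in their Step 5 to $[B^{-1},B]$.

For $\rho_1>0$ and small $\epsilon>0$, the trace and $\ell_1$ terms together are at least $\operatorname{tr}[\{(1-\epsilon)S+\epsilon\operatorname{diag}S\}\Theta]$. Since $S_{aa}>0$ almost surely, the strictly convex criterion (4) has a unique minimizer.

## 4 Theoretical properties of the estimator

**Regularity conditions.** Fix $\kappa\ge2$ and $1\le s\le p^2$, and put $H=\log(ep^2/s)$.

(a) The eigenvalues of $R$ lie in $[1/\kappa,\kappa]$. The matrix $\Theta_0$ has at most $s$ nonzero off-diagonal entries, and $sH\le np$.

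(b) Either $w_a=S_{aa}^{1/2}$ for all $a$, or $w_a=1$ and $\lambda_a\in[1/\kappa,\kappa]$ for all $a$.

(c) Every finite set of nondegenerate scores, retained or not, has correlation matrix at most $\kappa I$. Also, $\sum_{m>L}\lambda_{jm}\le\kappa n\lambda_{jL}$ for all $j$.

Conditions (a) and (b) hold in the setting of PC whenever (1) is small. Condition (c) is needed only for the high-dimensional statement. Define
$$g_{j,lm}=\frac{\lambda_{jl}\lambda_{jm}}{(\lambda_{jl}-\lambda_{jm})^2},\qquad \omega_{jl}=\min\Big\{1,\frac1n\Big(l+\sum_{m\neq l}g_{j,lm}\Big)\Big\},\qquad \Omega=\sum_{j=1}^M\sum_{l=1}^L\omega_{jl},$$
where a tie gives $\omega_{jl}=1$.

**Proposition 1.** *There are positive constants $C_0,C,c_0$, depending only on $\kappa$, with the following property. Assume (a) and (b). Let $\rho_1\ge C_0\sqrt{H/n}$, $\rho_2\ge0$, $u\ge1$, and*
$$\mathcal R=s\rho_1^2+M^1\rho_2^2+\Omega .$$
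*Each of the following bounds holds with probability at least $1-1/u-Ce^{-c_0n}$.*

*(i) If $B=\infty$ and $u\mathcal R\le c_0$, then $\mathcal L(\hat\Theta)\le Cu\mathcal R$.*

*(ii) If (c) holds, $L+\log p\le c_0n$ and $C_0\le B<\infty$, then $\mathcal L(\hat\Theta)\le CB^4u\mathcal R$, however large $\mathcal R$ is.*

For fGGL with a fixed number of scales $c$, part (i) gives
$$\sum_c\|\hat\Theta^c-\Theta_0^c\|_F=O_p\big(\max_c\sqrt{\mathcal R^c}\big)$$
whenever $\max_c\mathcal R^c\to0$. If $L$ and the sums $\sum_{m\ne l}g_{j,lm}$ are bounded, then $\Omega\asymp p/n$. The tuning of PC then yields (1), now for estimated scores. Taking $\rho_1\asymp\sqrt{H/n}$ and $M^1\rho_2^2\lesssim(p+sH)/n$ yields the smaller rate $(p+sH)/n$.

For the lower bound, let
$$\delta_{jl}=1-\lambda_{j,l+1}/\lambda_{jl},\qquad \omega^*_{jl}=\min\{1,(n\delta_{jl}^2)^{-1}\},\qquad \Omega_*=\sum_{j=1}^M\sum_{l=1}^L\omega_{jl}^* .$$
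Fix any array of eigenvalues. Let $\mathcal P$ contain the Gaussian models with these eigenvalues for which $\Theta_0$ has at most $s$ nonzero off-diagonal entries and all finite correlation matrices of scores have spectrum in $[1/2,2]$.

**Proposition 2.** *There are absolute constants $p_0,c_*>0$ such that, if $p\ge p_0$, $3p\le s\le M^2$, $sH\le np$ and $\log^2p\le n$, then*
$$\inf_{\tilde\Theta}\sup_{P\in\mathcal P}P\big\{\mathcal L(\tilde\Theta)\ge c_*(sH/n+\Omega_*)\big\}\ge1/7 .$$
*The infimum is over all estimators based on the complete curves and the true eigenvalues. The bound remains valid if the loss is minimized over the signs of the eigenfunctions.*

The two bounds meet under one more condition, which allows arbitrarily small gaps and ties among the first $L+1$ eigenvalues.

(d) For all $j$, $\lambda_{j,\lceil L/2\rceil}\le\kappa\lambda_{jL}$ and $\sum_{m>L+1}g_{j,Lm}\le\kappa L^2$.

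**Proposition 3.** *Under (d), $p\min(1,L^2/n)\le C\Omega_*$ and $\Omega\le C\Omega_*$, where $C$ depends only on $\kappa$.*

*Suppose in addition that the conditions of Proposition 2 hold, that the eigenvalues satisfy the bound in (c), and that $L+\log p\le c_0n$. Then (3) is the minimax rate in probability over $\mathcal P$. It is attained by (4) with $w_a=S_{aa}^{1/2}$, $B=C_0$, $\rho_1=C_0\sqrt{H/n}$ and any $\rho_2$ with $M^1\rho_2^2\le sH/n+\Omega_*$.*

**Polynomial decay.** Suppose, in the manner of Hall and Horowitz (2007), that $\lambda_{jl}\lesssim l^{-\alpha}$ and $\lambda_{jl}-\lambda_{j,l+1}\gtrsim l^{-\alpha-1}$, with $\alpha>1$. Summing the gaps gives $\lambda_{jl}\asymp l^{-\alpha}$ and $|\lambda_{jl}-\lambda_{jm}|\gtrsim|l^{-\alpha}-m^{-\alpha}|$. Up to constants, $g_{j,lm}$ is thus at most $1$ for $m<l/2$, at most $l^2/(l-m)^2$ for $l/2\le m\le2l$, and at most $(l/m)^\alpha$ for $m>2l$. Hence $\sum_{m\ne l}g_{j,lm}\lesssim l^2$. Condition (d) and the eigenvalue bound in (c) hold, and the minimax rate is
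$$\frac{s\log(ep^2/s)}n+ML\min\Big(1,\frac{L^2}n\Big).$$
In the range of Proposition 3, the loss per node $\mathcal L/p$ can therefore tend to zero if and only if $sH=o(np)$ and $L=o(\sqrt n)$.

**Small gaps.** Take $L=2$, $s=3p$, and eigenvalues $1,1-\delta,0,0,\dots$ for every curve, with $n^{-1/2}\le\delta\le1/2$. Every model in $\mathcal P$ satisfies the conditions stated by PC. Yet Proposition 2 gives an error of order at least $p/(n\delta^2)$, which is of larger order than (1) when $\delta^2\log p\to0$. A term depending on the gaps is thus unavoidable, even for fixed $L$.

**Proposition 4.** *In either case of Proposition 1, suppose also that $\lambda_{j1}\le\kappa$ and $\|\psi_j(t)\|^2\le\Psi$ for all $j$ and $t$. With probability at least $1-2/u-Ce^{-c_0n}$,*
$$\|\hat A-A\|_F^2\le C'L\Psi^2u\mathcal R,$$
*where $C'$ depends only on $\kappa$ and, in case (ii), on $B$.*

PC bound the spectral norm of $\hat A-A$ by $ML$ times the square root of (1), and suggest that sparsity of $A$ might reduce this loss. For bounded $L$ and $\Psi$, Proposition 4 removes the factor $M$ without such an assumption. The gain passes to the eigenvalues by Weyl's inequality, and to separated eigenvectors by the Davis–Kahan theorem.

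## 5 Discussion

An entrywise analysis chooses the penalty large enough to dominate the worst estimated score, and then pays that price on every edge. Our proof charges the error of each score once. This is possible because the matrix of estimated scores has bounded sparse singular values, even when some eigenfunctions are not estimated consistently.

The results concern fully observed Gaussian curves. Optimality is proved under (d) and for $3p\le s\le M^2$. For geometrically decaying eigenvalues, Proposition 1 gives $(sH+pL)/n$, and we do not claim that this is sharp when $pL$ exceeds $sH$. For the unconstrained estimator, we make no claim when $\mathcal R$ is large.

# Supplementary Materials

## S1 Notation and two lemmas

The norm $\|\cdot\|$ is the Euclidean, $L^2$ or operator norm. Constants $C$ may change from line to line.

Put $N=n-1$. Let $O$ be an $N\times n$ matrix with orthonormal rows orthogonal to the constant vector. Define, for $\lambda_{jm}>0$ and $l\le L$,
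$$y_{jm}=\frac{O(\xi_{jmi})_{i\le n}}{\sqrt{N\lambda_{jm}}},\qquad v_{jl}=\frac{O(\hat\xi_{jli})_{i\le n}}{\sqrt{n\lambda_{jl}}}.$$
Let $Y$ and $V$ be the $N\times p$ matrices with columns $y_a$ and $v_a$. The rows of $Y$ are independent $\mathcal N(0,R/N)$ vectors, and $V^\top V=\Lambda^{-1/2}S\Lambda^{-1/2}$. For fixed $j$, the $y_{jm}$ are independent $\mathcal N(0,I/N)$ vectors.

Define $\mathcal X_jf=\sum_m\lambda_{jm}^{1/2}\langle f,\phi_{jm}\rangle y_{jm}$. The sample covariance of curve $j$ is $(N/n)\mathcal X_j^*\mathcal X_j$, and
$$v_{jl}=\{N/(n\lambda_{jl})\}^{1/2}\mathcal X_j\hat\phi_{jl},\qquad \mathcal X_j\mathcal X_j^*=\sum_m\lambda_{jm}y_{jm}y_{jm}^\top .$$

We use three standard bounds (Davidson and Szarek, 2001; Vershynin, 2018). Let $Z$ be $N\times k$ with independent $\mathcal N(0,1/N)$ entries, and let $Q,Q'$ be fixed matrices, with $Q$ symmetric. Each of the following fails with probability at most $2e^{-x}$:
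$$\|Z^\top QZ-N^{-1}\operatorname{tr}(Q)I\|\le CN^{-1}\{\|Q\|_F\sqrt{k+x}+\|Q\|(k+x)\}, \tag{S1}$$
$$\|QZQ'\|\le N^{-1/2}\{\|Q\|_F\|Q'\|+\|Q\|\|Q'\|_F+\sqrt{2x}\,\|Q\|\|Q'\|\}, \tag{S2}$$
$$\sigma_{\min}(Z)\ge1-\sqrt{k/N}-\sqrt{2x/N}. \tag{S3}$$
The first is Bernstein's inequality on a net. The other two follow from the Chevet–Gordon inequalities and Gaussian concentration. By passing to the limit, (S2) also covers $k=\infty$.

**Lemma 1.** *For an absolute constant $C$,*
$$E\min(1,\|v_{jl}-y_{jl}\|^2)+E\|\hat\phi_{jl}-\phi_{jl}\|^2\le C\omega_{jl}.$$

*Proof.* Drop $j$, rescale so that $\lambda_l=1$, and write $\omega=\omega_{jl}\ge1/n$. Both losses are bounded, so we may assume that $\omega$ is below a small absolute constant. In particular $\lambda_l$ is simple.

Put $b_m=\lambda_m/|1-\lambda_m|$ for $m\ne l$. For $m<l$ we have $b_m^2\le1+2g_{lm}$, and for $m>l$ we have $\max(b_m^2,\lambda_m)\le g_{lm}$. Hence
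$$\sum_{m\ne l}b_m^2\le4N\omega,\qquad\sum_{m>l}\lambda_m\le2N\omega .$$
Let $\beta_r=4^r$, and partition the indices $m\ne l$ into
$$J_0=\{\lambda_m\le1/100\},\quad J_1=\{\lambda_m>1/100,\ b_m\le4\},\quad J_r=\{\beta_{r-1}<b_m\le\beta_r\}\quad(r\ge2).$$
Only finitely many indices lie outside $J_0$. For $r\ge1$ put $\epsilon_r=|J_r|\beta_r^2/N$. Since $\beta_r\le400b_m$ on $J_r$, we have $\sum_{r\ge1}\epsilon_r\le C\omega$.

Let $W_r=\sum_{m\in J_0\cup\dots\cup J_r}\lambda_my_my_m^\top$. We add the sets $J_r$ in turn, moving a spectral parameter so that the trace of the resolvent stays fixed. This is in the spirit of the barrier method of Srivastava and Vershynin (2013), but our parameter lies between eigenvalues. Outside an event of probability $C\omega$, we construct numbers $z_r$, each depending only on the vectors used in $W_r$, such that $G_r=(z_rI-W_r)^{-1}$ exists and
$$\operatorname{tr}G_r=N,\qquad\|G_r\|\le32\beta_r,\qquad q_r:=N^{-1}\operatorname{tr}G_r^2\le2. \tag{S4}$$
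Moreover, $G_r$ will have as many negative eigenvalues as there are indices $m<l$ in $J_0\cup\dots\cup J_r$.

We repeatedly use the following fact. If $F$ is symmetric and $|h|\|F\|\le1/2$, then $F(h)=F(I+hF)^{-1}$ arises from $F$ by multiplying its eigenvalues by factors in $[2/3,2]$, and $F'(h)=-F(h)^2$.

*Step 1: the set $J_0$.* By (S2), $\|W_0\|^{1/2}\le1/5+\sqrt{2\omega}\le1/4$, except with probability $2e^{-N/2}\le C\omega$. Put $\tau=\operatorname{tr}W_0/N$. Then $E\tau\le2\omega$, and $\tau\le1/16$ on the event just described.

By continuity, some $z_0\in[1,1+\|W_0\|]$ gives $\operatorname{tr}G_0=N$, and $0\prec G_0\preceq(16/15)I$. Taking traces in $z_0G_0=I+W_0G_0$ and $z_0G_0^2=G_0+W_0G_0^2$ gives $z_0\le1+2\tau$ and $q_0\le1+2\tau$.

*Step 2: adding $J_r$.* If $J_r$ is empty, nothing changes. Otherwise write $G=G_{r-1}$, $\beta=\beta_r$, $k=|J_r|$, $Z=(y_m)_{m\in J_r}$ and $\Lambda_r=\operatorname{diag}(\lambda_m)_{m\in J_r}$. The matrix $Z$ is independent of $G$, with $\|G\|\le8\beta$ and $\|G\|_F^2\le2N$.

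Apply (S1) and (S2) with $x=c_1N/\beta^2$, where $c_1$ is a small absolute constant. Since $k+x=(\epsilon_r+c_1)N/\beta^2$, we obtain
$$\|Z^\top GZ-I\|\le1/(2\beta),\qquad\|GZ\|\le2,$$
except with conditional probability $4e^{-x}\le4/x\le C\epsilon_r$.

The diagonal entries of $\Lambda_r^{-1}-I$ have modulus $1/b_m\ge1/\beta$. Thus $T=\Lambda_r^{-1}-Z^\top GZ$ has the inertia of $\Lambda_r^{-1}-I$, and $\|T^{-1}\|\le2\beta$. Woodbury's identity gives
$$F:=(z_{r-1}I-W_r)^{-1}=G+GZT^{-1}Z^\top G .$$
Compare the two Schur complements of
$$\begin{pmatrix}G^{-1}&Z\\Z^\top&\Lambda_r^{-1}\end{pmatrix}.$$
The number of negative eigenvalues of $F$ is that of $G$ plus that of $T$, as required.

The matrix $F-G$ has rank at most $k$ and norm at most $8\beta$. Therefore
$$\|F\|\le16\beta,\qquad|N^{-1}\operatorname{tr}F-1|\le8\epsilon_r/\beta,\qquad N^{-1}\operatorname{tr}F^2\le q_{r-1}+192\epsilon_r .$$
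On $|h|\le1/(32\beta)$, the derivative of $N^{-1}\operatorname{tr}F(h)$ is at most $-\frac49(N^{-1}\operatorname{tr}F)^2\le-\frac14$. Hence $\operatorname{tr}F(h)=N$ for some $|h|\le32\epsilon_r/\beta$.

Set $z_r=z_{r-1}+h$. Then $G_r=F(h)$ has the inertia of $F$ and norm at most $32\beta$, and
$$q_r\le(1-512\epsilon_r)^{-2}(q_{r-1}+192\epsilon_r)\le q_{r-1}+C\epsilon_r .$$
Summing the increments gives $q_r\le9/8+C\omega\le2$. This proves (S4). The exceptional probabilities sum to at most $C\omega$.

*Step 3: adding $y=y_l$.* Let $W_*,G,z,q,\beta$ be the quantities at the last nonempty $J_r$ with $r\ge1$, or at $r=0$ if there is none. Exactly $l-1$ eigenvalues of $W_*$ exceed $z$. Also $q\ge1$, and
$$|z-1|+(q-1)\le C(\tau+\omega),\qquad z\in[1/2,2],\qquad\beta^2/N\le C\omega. \tag{S5}$$
Put $\zeta=y^\top Gy-1$. Expectations over $y$ alone satisfy
$$E_y\zeta^2=2q/N,\qquad E_y\|(G-I)y\|^2=q-1,\qquad E_y\,y^\top GW_*Gy=zq-1. \tag{S6}$$
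By Chebyshev's inequality, $|\zeta|\le1/(320\beta)$ and $\|y\|^2\le2$, except with probability $C\omega$. On $|h|\le1/(64\beta)$, the derivative of $y^\top G(h)y$ is then at most
$$-\tfrac49\|Gy\|^2\le-\tfrac49(1+\zeta)^2/\|y\|^2\le-\tfrac15 .$$
So $y^\top G(h)y=1$ for some $|h|\le5|\zeta|$.

Put $f=G(h)y$ and $z'=z+h$. Then $(W_*+yy^\top)f=z'f$. The number $z'$ is not an eigenvalue of $W_*$, and exactly $l-1$ eigenvalues of $W_*$ exceed it. By interlacing, $z'$ is the $l$th eigenvalue of $\mathcal X\mathcal X^*=W_*+yy^\top$, and it is simple.

Let $\chi=f^\top W_*f$. Then $0\le\chi\le4y^\top GW_*Gy$ and $z'\|f\|^2=1+\chi$. Consequently
$$\hat\phi_l=\frac{\mathcal X^*f}{\sqrt{1+\chi}},\qquad\langle\hat\phi_l,\phi_l\rangle=\frac1{\sqrt{1+\chi}},\qquad v_l=\sqrt{\frac Nn}\,\frac{z'f}{\sqrt{1+\chi}} .$$
The middle identity gives $\|\hat\phi_l-\phi_l\|^2\le\chi$. Since $f-y=(I+hG)^{-1}\{(1-h)(G-I)y-hy\}$, the last identity gives
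$$\|v_l-y\|^2\le C\{\|(G-I)y\|^2+\zeta^2+(z-1)^2+\chi+n^{-2}\}.$$
Take expectations, using (S5), (S6) and $E\tau\le2\omega$. The exceptional events contribute at most $C\omega$. ∎

For a matrix $Q$ with $p$ columns, let $\|Q\|_{(k)}$ be the maximum of $\|Qx\|$ over unit vectors $x$ with at most $k$ nonzero entries.

**Lemma 2.** *Assume (a) and $H\le n$, and put $k=\min(p,\lceil n/H\rceil)$. With probability at least $1-e^{-n}$, $\|Y\|_{(k)}\le C$. If also (c) holds and $L+\log p\le c_0n$, then with probability at least $1-Ce^{-c_0n}$,*
$$\|V\|_{(k)}\le C,\qquad\min_a\|v_a\|\ge1/C .$$
*The constants depend only on $\kappa$.*

*Proof.* We have $k\log(ep/k)\le2n$. This is immediate if $k=p$. Otherwise $p/k\le pH/n\le p^2/s$, so $k\log(ep/k)\le kH\le2n$.

Suppose that a random matrix $Q$ satisfies
$$E\exp(t\,z^\top Qx)\le\exp\{\kappa t^2/(2N)\} \tag{S7}$$
for all unit vectors $z,x$ and real $t$. Use $1/4$-nets for $z$ and for $x$ on each support of size $k$. There are at most $9^{N+k}\binom pk\le e^{9n}$ pairs, so a union bound gives $\|Q\|_{(k)}\le2\sqrt{40\kappa}$ with probability at least $1-e^{-n}$. By (a), $Y$ satisfies (S7).

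We next verify (S7) for the matrix $\bar V$ with columns $v_a/\|v_a\|$. Its block $\bar V_j$ has orthonormal columns. Rotating all the $y_{jm}$ of curve $j$ by one orthogonal matrix preserves their law, leaves $\hat\phi_{jl}$ unchanged, and rotates $\bar V_j$. Hence $\bar V_jx_j$ is uniform on the sphere of radius $\|x_j\|$. The bounded variables $f_j=\exp(t\,z^\top\bar V_jx_j)$ therefore satisfy
$$Ef_j^\kappa\le\exp\{\kappa^2t^2\|x_j\|^2/(2N)\}.$$

To handle dependence between curves we use Theorem 1(i) of Chen et al. (2015). If centered, jointly Gaussian vectors $\eta_1,\dots,\eta_M$ have covariance matrix at most $\kappa$ times its block diagonal part, then
$$E\prod_jF_j(\eta_j)\le\prod_j\{EF_j(\eta_j)^\kappa\}^{1/\kappa}$$
for all nonnegative measurable $F_j$. By (c), this applies to $\eta_j=(y_{jm})_{m\le m_0}$ and $F_j=E(f_j\mid\eta_j)$. Let $m_0\to\infty$ and use bounded martingale convergence. Since $\sum_j\|x_j\|^2=1$, we obtain (S7) for $\bar V$.

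It remains to bound $\|v_{jl}\|^2=(N/n)\operatorname{eig}_l(\mathcal X_j\mathcal X_j^*)/\lambda_{jl}$. The min–max principle gives
$$\sigma_{\min}^2(y_{j1},\dots,y_{jL})\le\frac{\operatorname{eig}_l(\mathcal X_j\mathcal X_j^*)}{\lambda_{jl}}\le\Big\|\sum_{m\ge l}\frac{\lambda_{jm}}{\lambda_{jl}}y_{jm}y_{jm}^\top\Big\| .$$
Here $\sum_{m\ge l}\lambda_{jm}/\lambda_{jl}\le L+\kappa n$. Apply (S3) and (S2) with $x=N/32$. For all nodes, the left side is at least $1/4$ and the right side at most $C$, except with probability $4pe^{-N/32}\le Ce^{-c_0n}$. ∎

## S2 Proof of Proposition 1

In both cases $H\le n$, provided $C_0\ge1$ and $c_0$ is small. Take $k$ as in Lemma 2, and let $D=V-Y$ have columns $d_a$.

*Step 1: a good event.* For $\theta=C_1\sqrt{H/n}$, define
$$\Xi=\sum_a(\|y_a\|^2-1)^2+\sum_{a\ne b}(|y_a^\top y_b-R_{ab}|-\theta)_+^2+\sum_a\min(1,\|d_a\|^2).$$
The use of $H$ in place of $\log p$ parallels the lasso tuning of Bellec et al. (2018).

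Each variable $y_a^\top y_b-R_{ab}$ has fourth moment at most $C/n^2$. By Bernstein's inequality, its modulus exceeds $\theta$ with probability at most $2e^{-2H}$, if the absolute constant $C_1$ is large. By the Cauchy–Schwarz inequality, the middle sum has expectation at most $Cp^2e^{-H}/n\le Cs/n$. The first sum has expectation $2p/N\le4\Omega$, and Lemma 1 bounds the last. Thus $E\Xi\le C\mathcal R$.

With the probability stated in the proposition, we have
$$\Xi\le Cu\mathcal R,\qquad\|Y\|_{(k)}+\|V\|_{(k)}\le C,\qquad\min_a\|v_a\|\ge1/C. \tag{S8}$$
In case (ii), this follows from Markov's inequality and Lemma 2. In case (i), the bounds on $\Xi$ and $Y$ follow in the same way, and $\Xi\le1/16$ when $c_0$ is small. Then $\|D\|_F\le1/4$ and $\|y_a\|^2\ge3/4$, which give both bounds on $V$.

We work on (S8) from now on. There $\|d_a\|\le C$ for all $a$, and so $\|D\|_F^2\le C\Xi$.

*Step 2: splitting the error.* Write
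$$V^\top V-R=(Y^\top Y-R)+D^\top V+Y^\top D .$$
Row $a$ of $D^\top V$ is $d_a^\top V$. Its $k$ entries of largest modulus have Euclidean norm at most $\|V\|_{(k)}\|d_a\|\le C\|d_a\|$. Each remaining entry, if there is any, has modulus at most $C\|d_a\|/\sqrt k\le C\sqrt{H/n}$. This argument is deterministic, so the dependence between $d_a$ and $V$ plays no role. It applies equally to the columns of $Y^\top D$.

Collect in a matrix $E_2$ these largest entries, the diagonal entries of all three terms, and the excess over $\theta$ of the off-diagonal entries of $Y^\top Y-R$. Then
$$V^\top V-R=E_1+E_2,\qquad\operatorname{diag}E_1=0,\qquad\|E_1\|_{\max}\le C\sqrt{H/n},\qquad\|E_2\|_F^2\le Cu\mathcal R. \tag{S9}$$

*Step 3: the likelihood.* Put $K=\Lambda^{1/2}\Theta\Lambda^{1/2}$, $K_0=R^{-1}$, $\gamma_a=w_a/\lambda_a^{1/2}$ and $\Gamma=\operatorname{diag}(\gamma_a)$. By (b) and (S8), $1/C\le\gamma_a\le C$. We have $\Theta^w=\Gamma K\Gamma$, and up to an additive constant (4) equals
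$$\Phi(K)=\operatorname{tr}(V^\top VK)-\log\det K+\operatorname{pen}(K),$$
where $\operatorname{pen}$ is the sum of the two penalties. Choose $C_0$ so large that $\|E_1\|_{\max}\le\rho_1\min_a\gamma_a^2$ and that $K_0$ is feasible whenever $B\ge C_0$.

Let $K\succ0$ satisfy $\Phi(K)\le\Phi(K_0)$, and put $\Delta=K-K_0$. Taylor's formula for $-\log\det$ gives
$$\frac{\|\Delta\|_F^2}{2\max(\|K\|,\kappa)^2}\le-\langle E_1+E_2,\Delta\rangle+\operatorname{pen}(K_0)-\operatorname{pen}(K).$$
At an off-diagonal zero of $K_0$, the contributions of $E_1$ and of the $\ell_1$ penalty have a nonpositive sum. The other off-diagonal positions contribute at most $C\rho_1\sqrt s\,\|\Delta\|_F$. The groups are disjoint, so the group penalty changes by at most $C\rho_2\sqrt{M^1}\|\Delta\|_F$. Together with (S9), this gives
$$\|K-K_0\|_F\le C\max(\|K\|,\kappa)^2\sqrt{u\mathcal R}. \tag{S10}$$

In case (ii), the minimizer $\hat K$ has $\|\hat K\|\le CB$, and (S10) is the claim.

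In case (i), suppose that $\|\hat K-K_0\|_F>1$. By convexity, (S10) applies to the point of the segment $[K_0,\hat K]$ at Frobenius distance $1$ from $K_0$. It gives $1\le C(\kappa+1)^2\sqrt{c_0}$, which is false for small $c_0$. Hence $\|\hat K\|\le\kappa+1$, and (S10) again gives the claim. ∎

## S3 Proof of Proposition 2

Write $\tilde K=\Lambda^{1/2}\tilde\Theta\Lambda^{1/2}$. We use only the absolute values of the entries of $\tilde K$ and $K_0=R^{-1}$, so the signs of the eigenfunctions are irrelevant. Fix an orthonormal basis $(e_m)$ of $L^2(\mathcal T)$ and take all means to be zero. Unless stated otherwise, $\phi_{jm}=e_m$ and the scores are independent.

We use the following standard bound. For two centered normal laws whose covariance matrices have spectrum in $[1/4,2]$, the Kullback–Leibler divergence is at most $C$ times the squared Frobenius distance between those matrices. Below, $c_1$ is a small absolute constant.

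*Step 1: the eigengap term.* Small rotations of adjacent eigenfunctions are a familiar source of lower bounds for a single curve; see, for example, Yan and Yao (2026). We make such a rotation visible in $K_0$ by tying it to a second curve.

Let $\Omega'$ be the sum of $\omega_{jl}^*$ over the nodes with $\delta_{jl}\le1/2$. Then $\Omega'\ge\Omega_*-4p/n$. Among these nodes, keep those in the $\lfloor M/2\rfloor$ curves that contribute most. Within each such curve, keep the parity class of $l$ that contributes more. The kept nodes carry a total of at least $\Omega'/6$. Assign to each selected curve $j$ its own unselected curve $j'$.

For a kept node $(j,l)$, write $\lambda=\lambda_{jl}$ and $\lambda'=\lambda_{j,l+1}\ge\lambda/2$. Let $x\in\mathbb R^2$ hold the coordinates of $U_j$ along $e_l$ and $e_{l+1}$, and let $\eta$ be the standardized score at $(j',l)$. For an angle $\vartheta$, set
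$$\operatorname{var}(x)=\lambda'I+(\lambda-\lambda')oo^\top,\quad o=(\cos\vartheta,\sin\vartheta)^\top,\qquad\operatorname{cov}(x,\eta)=\tfrac12\sqrt{\lambda'}\,(0,1)^\top .$$
The triples $(x,\eta)$ of different nodes involve disjoint coordinates, and we take them independent. The eigenvalues of $U_j$ are unchanged. Its $l$th and $(l+1)$th scores have correlations
$$r_1=\tfrac12\sqrt{\lambda'/\lambda}\,\sin\vartheta,\qquad r_2=\tfrac12\cos\vartheta$$
with $\eta$. As $r_1^2+r_2^2\le1/4$, all correlation matrices have spectrum in $[1/2,3/2]$. There are at most $p/2$ triples, and hence at most $3p$ nonzero off-diagonal entries in $K_0$. The model therefore belongs to $\mathcal P$.

The entry of $K_0$ at $((j,l),(j',l))$ is $-r_1/(1-r_1^2-r_2^2)$ if $l<L$, and $-r_1/(1-r_1^2)$ if $l=L$. It vanishes at $\vartheta=0$ and has modulus at least $|\sin\vartheta|/3$ in general.

Choose the angles independently and uniformly from $\{0,\vartheta_{jl}\}$, where $\sin^2\vartheta_{jl}=c_1\omega_{jl}^*$. Changing one angle changes the covariance matrix of $(x/\sqrt\lambda,\eta)$ by $\sqrt2\,\delta_{jl}|\sin\vartheta_{jl}|$ in Frobenius norm. The divergence between the two samples is thus at most $Cn\delta_{jl}^2c_1\omega_{jl}^*\le Cc_1$. By Pinsker's inequality, any guess of that angle errs with probability at least $1/4$.

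Guess each angle by comparing the modulus of the corresponding entry of $\tilde K$ with $|\sin\vartheta_{jl}|/6$. An error contributes at least $c_1\omega_{jl}^*/36$ to the loss. The fraction of errors, weighted by $\omega_{jl}^*$, lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. On that event $\mathcal L(\tilde\Theta)\ge\Omega'/C$.

*Step 2: the sparsity term.* We use Fano's method, as Rigollet and Tsybakov (2012) do for covariance matrices. Here the scores of each curve must also remain uncorrelated, with prescribed variances.

Put $m=\lfloor M/2\rfloor$ and $\nu=s/900$. The candidate edges are the $Lm^2$ pairs $\{(j,l),(j',l)\}$ with $j\le m<j'\le2m$. Form a set $J$ by including each candidate independently with probability
$$\pi=\nu/(Lm^2)\le s/(100LM^2).$$
Let $Z$ be the symmetric adjacency matrix of $J$, with independent random signs on the edges.

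By Corollary 3.12 of Bandeira and van Handel (2016), a symmetric $p\times p$ matrix with independent, symmetrically distributed entries bounded by $1$ has norm at most $3\sigma+C\sqrt{\log p}$ with probability at least $1-1/p$. Here $\sigma^2$ is the largest row sum of variances, which in our case is $m\pi\le s/p$. For $p\ge p_0$, the event
$$\nu/2\le|J|\le2\nu,\qquad\|Z\|^2\le C(s/p+\log p)$$
thus has probability at least $1/2$. Our prior is the law of $Z$ conditioned on this event.

Let $\varepsilon=c_1\sqrt{H/n}$. Since $sH\le np$ and $H\log p\le\log^2p\le n$, we have $\|\varepsilon Z\|\le1/3$. Let $R_Z$ be the correlation matrix of $(I+\varepsilon Z)^{-1}$. Its spectrum lies in $[1/2,2]$. It links only nodes with the same $l$, so it is a valid correlation matrix of KL scores and defines a model in $\mathcal P$. Its inverse has edge set $J$, with entries of modulus at least $3\varepsilon/4$ on $J$. Also $\|R_Z-I\|_F\le2\varepsilon\|Z\|_F$. The divergence of the sample from the model with $R=I$ is therefore at most $Cc_1^2\nu H$.

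Fix a set $J'$ of candidates. Under the prior, $|J\triangle J'|\le\nu/4$ forces $|J'|\le3\nu$ and $|J\cap J'|\ge\nu/4$. By Chernoff's bound, this has prior probability at most
$$2(12e\pi)^{\nu/4}\le2\{s/(eLM^2)\}^{\nu/4}\le2e^{-\nu H/8}.$$
The last step uses $\log(eLM^2/s)\ge H/2$, which holds because $s\le M^2$. Fano's inequality now gives, for any estimator $\tilde J$,
$$P(|\tilde J\triangle J|\le\nu/4)\le\frac{Cc_1^2\nu H+\log2}{\nu H/8-\log2}\le\frac12,$$
when $c_1$ is small and $p_0$ is large.

Take for $\tilde J$ the candidates with $|\tilde K_{ab}|>\varepsilon/4$. Then $\mathcal L(\tilde\Theta)\ge(\varepsilon/4)^2|\tilde J\triangle J|$. Hence $\mathcal L(\tilde\Theta)\ge sH/(Cn)$ with probability at least $1/2$.

Finally, $sH\ge3p$ implies $sH/n+\Omega_*\le C\max(sH/n,\Omega')$. One of the two steps therefore gives the result. ∎

## S4 Proof of Proposition 3

Fix a curve, drop $j$, and put $T=\sum_{l\le L}\omega_l^*$. We first show that
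$$L\min(1,L^2/n)\le CT. \tag{S11}$$
For $L=1$ this follows from $\omega_1^*\ge1/n$. For $L\ge2$, there are at least $L/3$ indices with $\lceil L/2\rceil\le l<L$. Since $\delta_l\le\log(\lambda_l/\lambda_{l+1})$, their gaps sum to at most $\log\kappa$ by (d). At least half of them satisfy $\delta_l\le6\log\kappa/L$, which proves (S11).

For $l\le L<m$ we have $g_{lm}\le g_{Lm}$. Thus $l+\sum_{m>L+1}g_{lm}\le(1+\kappa)L^2$. By (S11) and subadditivity of $\min(1,\cdot)$, these terms contribute at most $CT$ to $\sum_{l\le L}\omega_l$.

For the terms with $m\le L+1$, consider the points $t_m=-\sqrt n\log\lambda_m$, omitting the last one if $\lambda_{L+1}=0$. We have $t_{l+1}-t_l\ge\sqrt n\,\delta_l$, and
$$\frac{g_{lm}}n=\frac1{4n\sinh^2\{\frac12\log(\lambda_l/\lambda_m)\}}\le\frac1{(t_l-t_m)^2}.$$
It therefore suffices to bound $\sum_l\min\{1,\sum_{m\ne l}(t_l-t_m)^{-2}\}$ by $CT$.

Call a point isolated if all other points are at distance at least $1$. A spacing $t_{l+1}-t_l<1$ forces $\omega_l^*=1$, so at most $2T$ points are not isolated. Each of these contributes at most $1$ through its own term. It contributes at most $2\sum_{r\ge1}r^{-2}$ in total to the terms of the isolated points.

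Let $\Delta_1,\Delta_2,\dots$ be the distances between successive isolated points. If $\Delta_i$ has left endpoint $t_l$, then $\Delta_i\ge\max(1,\sqrt n\,\delta_l)$. Hence $\sum_i\Delta_i^{-2}\le T$. By convexity,
$$\sum_{r\ge1}\sum_i(\Delta_i+\dots+\Delta_{i+r-1})^{-2}\le\sum_{r\ge1}r^{-3}\sum_i(\Delta_i^{-2}+\dots+\Delta_{i+r-1}^{-2})\le T\sum_{r\ge1}r^{-2}.$$
So the pairs of isolated points also contribute at most $CT$. Summing over the curves proves both inequalities. The minimax statement follows from Proposition 1(ii) and Proposition 2. ∎

## S5 Proof of Proposition 4

Work on (S8). In case (i), (S10) gives $\hat K\succeq I/(2\kappa)$ when $c_0$ is small. In case (ii), the constraint gives $\hat K\succeq I/(CB)$. Since $\hat K^{-1}-R=\hat K^{-1}(K_0-\hat K)R$ and $\|\Lambda\|\le\kappa$, we obtain
$$\|\hat\Theta^{-1}-\Sigma_0\|_F^2\le C'u\mathcal R .$$

Let $\Pi:\mathbb R^p\to L^2(\mathcal T)^M$ be the isometry that sends coordinate $(j,l)$ to $\phi_{jl}$ in component $j$. Define $\hat\Pi$ in the same way from $\hat\phi_{jl}$. By Lemma 1 and Markov's inequality, $\|\hat\Pi-\Pi\|_{HS}^2\le Cu\Omega$ with probability at least $1-1/u$. Since $\|\Sigma_0\|\le\kappa^2$, the operator $\mathcal D=\hat\Pi\hat\Theta^{-1}\hat\Pi^*-\Pi\Sigma_0\Pi^*$ then satisfies
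$$\|\mathcal D\|_{HS}\le\|\hat\Theta^{-1}-\Sigma_0\|_F+2\|\Sigma_0\|\,\|\hat\Pi-\Pi\|_{HS}\le C'\sqrt{u\mathcal R}.$$

Each block $\mathcal D_{jk}$ has rank at most $2L$. Write its singular value decomposition as $\sum_i\sigma_if_i\otimes f_i'$. By bilinearity,
$$\hat A_{jk}-A_{jk}=\sum_i\sigma_i\int_{\mathcal T}\psi_j(t)\psi_k(t)^\top f_i(t)f_i'(t)\,dt .$$
Each integral has Frobenius norm at most $\Psi$. Therefore
$$\|\hat A_{jk}-A_{jk}\|_F\le\Psi\sum_i\sigma_i\le\Psi\sqrt{2L}\,\|\mathcal D_{jk}\|_{HS}.$$
Squaring and summing over $j$ and $k$ completes the proof. ∎
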